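# Fast Rates for the Dynamic Feature-based Newsvendor at a Typical Holding Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observations are needed to learn an ordering policy in the multi-period newsvendor problem with features. At a given cost vector, regret of order $n^{-1/2}$ can be unavoidable. We show that such cost vectors are exceptional. Suppose that feature–demand pairs are i.i.d., the transition is monotone and nonexpansive, and a finite class $\mathcal P$ contains the conditional demand law. Then Contextual Value Iteration with sample splitting has regret $\widetilde O\big(\log|\mathcal P|/(n(1-\gamma)^2)\big)$ on average over one scalar, the unit holding charge. No density, margin or convexity condition is needed, and the rate is minimax optimal up to a logarithmic term. The main tool bounds this averaged regret by squared Hellinger distances in Lipschitz control problems with a lattice structure. It also applies to non-Markovian features and to dual sourcing.

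## 1. Introduction

A seller who restocks every period must weigh a shortage today against stock that may linger for a long time. Features such as weather or promotions sharpen the demand forecast, but their effect has to be learned. The basic question is how quickly the cost of a learned policy approaches the optimal cost.

Xu, Chen & Chen (2023) formulated this problem as the dynamic feature-based newsvendor and proposed Contextual Value Iteration (CVI). For $n$ samples, discount factor $\gamma$ and model class $\mathcal P$, they stated a statistical error of order $\log|\mathcal P|/(n(1-\gamma)^2)$. This would reduce the sample complexity from the usual $\epsilon^{-2}$ to $\epsilon^{-1}$. Their statement concerns the optimal value, and in that form it is false (Section 6.3). It also fails for policy regret at a given cost vector (Theorem 5.3).

We prove that this is nevertheless the right rate for policy regret at a typical cost. We add a charge $\theta$ per unit in stock, called the *price*, and average the regret over $\theta$ in an interval. For newsvendor costs this is an average over the critical ratio. The seller knows $\theta$, and the data distribution remains worst-case. Our results for this criterion are as follows.

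- **CVI attains the fast rate** up to a logarithmic term, for monotone nonexpansive transitions, arbitrary Lipschitz costs and any feature distribution (Theorem 5.2).
- **The rate is optimal** jointly in the sample size, discount factor, class size and inventory range (Theorem 5.3).
- **Model error costs only its square** in any lattice system (Theorem 5.5). This covers both extensions proposed by Xu et al.: non-Markovian features, and one immediate and one delayed action.
- **A correct model is unnecessary** for competing with the best of finitely many given policy families at a fast rate (Theorem 5.6).

The reason is that each unit of stock, after each history, has a reservation price below which the optimal policy holds it. Misjudging this price by $\delta$ causes a loss of about $\delta$ on a range of prices of length about $\delta$. The lattice structure lets one scalar serve for all histories at once.

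## 2. Related Works

Ban & Rudin (2019) studied the single-period newsvendor with features. Multi-period guarantees go back to Levi et al. (2007). Recent work has sharpened their dependence on the horizon while retaining the order $\epsilon^{-2}$ (Xie et al. 2024, Qin et al. 2026). For known dynamics and an unknown i.i.d. context law, Pla et al. (2026) obtain the minimax rate $\widetilde\Theta((1-\gamma)^{-3}\epsilon^{-2})$. These bounds hold at each fixed cost, and averaging them still gives $\epsilon^{-2}$.

Faster rates are known under margin, density or regularity conditions on the unknown law (Audibert & Tsybakov 2007, Hu et al. 2021, Chen & Ma 2024, Wang et al. 2026). We replace such conditions by an average over a known cost, in the spirit of smoothed analysis (Spielman & Teng 2004).

For one period the effect of this average is classical. The newsvendor loss integrated over critical ratios is proportional to the continuous ranked probability score, a quadratic and mixable loss (Gneiting & Ranjan 2011, V'yugin & Trunov 2019). We know of no earlier counterpart with inventory carryover.

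Several of our tools are established. Monotone comparative statics are due to Topkis (1978). Lemma A.1 is a form of the equivalence between parametric submodular minimization and a strongly convex problem (Fujishige 1980, Bach 2013). Viewing inventory unit by unit follows Muharremoglu & Tsitsiklis (2008), and the lattice structure of dual sourcing appears in Hua et al. (2015). Appendix B draws on stability arguments (Bousquet & Elisseeff 2002) and total-variance bounds (Azar et al. 2013). What we add is their statistical consequence for dynamic control, together with a comparison principle that converts sampling error into a small price shift.

Section 3 gives the model and Section 4 the algorithm. Section 5 states the theorems, Section 6 gives examples and counterexamples, and Section 7 concludes. The proofs are in the appendices.

## 3. Problem Setting

Inventory levels lie in $\mathcal Y=\{0,\dots,B\}$ with $B\ge1$. Levels are shifted so that $0$ is the largest permitted backlog. Features and demands lie in finite sets $\mathcal X$ and $\mathcal D$, whose sizes play no role. Unless stated otherwise, the pairs $(X_t,D_t)$ are i.i.d. with law $\mu\otimes p^*$, meaning $X_t\sim\mu$ and $D_t\sim p^*(\cdot|X_t)$.

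Fix any initial level $Y_0=y_0$ and an order capacity $a_{\max}\ge1$. In period $t$ the seller sees $X_t$ and orders up to
$$Z_t\in\Gamma(Y_t):=\{Y_t,\dots,\min(Y_t+a_{\max},B)\}.$$
Demand is then observed, and $Y_{t+1}=g(Z_t,D_t)$. The period costs $c(Z_t-Y_t)+q(Z_t,D_t)+\theta Z_t$, where $g$, $q$, $c$ and $\theta$ are known.

Telescoping the ordering costs shows that the cost of a policy $f$ under a process law $P$ equals, up to the constant $-cy_0$,
$$F^P_\theta(f)=\mathbb E_P\sum_{t\ge0}\gamma^t\ell_\theta(Z_t,D_t),\qquad \ell_\theta(z,d):=q(z,d)+c\big(z-\gamma g(z,d)\big)+\theta z .$$
Here $\gamma\in(0,1)$, and policies may use the whole history. If $q=h(z-d)^++b(d-z)^+$, the price replaces $(h,b)$ by $(h+\theta,b-\theta)$, up to a term that no policy affects.

Fix a compact interval $I$ of prices. A *family* $f=(f_\theta)_{\theta\in I}$ assigns a policy to each price, measurably in $\theta$. Define
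$$\mathrm{Reg}^P_\theta(f_\theta)=F^P_\theta(f_\theta)-\min_{f'}F^P_\theta(f'),\qquad R_P(f)=\int_I\mathrm{Reg}^P_\theta(f_\theta)\,d\theta .$$
Thus $R_P(f)/|I|$ is the regret at a uniformly random price, measured against the fully optimal policy for that price.

## 4. Algorithm

Algorithm 1 is the recursion of Xu et al., written for the cost $\ell_\theta$. We split the sample between its two estimation tasks. The same estimates are used at every price.

**Algorithm 1** CVI with sample splitting

1. From $n$ feature–demand pairs, compute an estimate $\hat p$ of $p^*$, for example by maximum likelihood over a class $\mathcal P$.
2. Take $n$ further independent features $x_1,\dots,x_n$. For $V:\mathcal Y\to\mathbb R$ write
$$G_V(z,x)=\sum_d\hat p(d|x)\big[\ell_\theta(z,d)+\gamma V(g(z,d))\big].$$
3. Set $V^0=0$. For $k=0,\dots,K-1$ set
$$V^{k+1}(y)=\frac1n\sum_{i=1}^n\min_{z\in\Gamma(y)}G_{V^k}(z,x_i).$$
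4. Return the policy $\hat f_\theta$ that, at $(y,x)$, orders up to the smallest minimizer of $G_{V^K}(\cdot,x)$ on $\Gamma(y)$.

## 5. Analysis

For laws on a finite set, let $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. A prime on a function of the inventory level denotes its increment, as in $g'(s,d)=g(s+1,d)-g(s,d)$ for $0\le s<B$.

**Assumption 5.1.** For all $s$, $d$ and $\theta\in I$, we have $g'(s,d)\in\{0,1\}$ and $|\ell'_\theta(s,d)|\le\kappa$.

The first condition holds for truncated backlogging, lost sales, depreciation and bounded storage. The second only names a Lipschitz constant, and it implies $|I|\le2\kappa$.

**Theorem 5.2.** *Let Assumption 5.1 hold, let $P$ be i.i.d. with law $\mu\otimes p^*$, and let $n\ge2$. For any estimator $\hat p$, Algorithm 1 satisfies*
$$\mathbb E\,R_P(\hat f)\le\frac{8\kappa^2B}{(1-\gamma)^2}\left(B\gamma^K+\mathbb E\,\mathrm{Hel}^2(\mu\otimes p^*,\mu\otimes\hat p)+\frac{87\log(Bn)}{n}\right).\tag{1}$$
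*If $\hat p$ maximizes the likelihood over a finite class $\mathcal P\ni p^*$, the Hellinger term is at most $2\log|\mathcal P|/n$. In that case the expected regret, averaged over $I$, is at most $\epsilon$ with $K=\widetilde O((1-\gamma)^{-1})$ and*
$$n=\widetilde O\left(\frac{\kappa^2B\,(1+\log|\mathcal P|)}{|I|\,(1-\gamma)^2\,\epsilon}\right).$$

**Remark.** The proof is in Appendix B. By Markov's inequality, the expected regret is then at most $\epsilon/\alpha$ at all but a fraction $\alpha$ of the prices. Since (1) allows any estimator, misspecification also enters only through a squared distance.

The next result shows that the rate is sharp and that exceptional prices exist.

**Theorem 5.3.** *Let $g=(z-d)^+$, $q=|z-d|$, $c=0$, $a_{\max}=B$, $y_0=0$ and $I=[0,\frac12]$. For every $k\ge1$ and $n\ge k/(1-\gamma)^2$, there are a known $\mu$, a class $\mathcal P$ of size $2^k$ and a price $\theta^\circ\in I$ such that every learner using $n$ pairs satisfies*
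$$\max_{p^*\in\mathcal P}\mathbb E\,R_P(\hat f)\ge\frac{Bk}{4608\,n(1-\gamma)^2},\qquad \max_{p^*\in\mathcal P}\mathbb E\,\mathrm{Reg}^P_{\theta^\circ}(\hat f_{\theta^\circ})\ge\frac{B\sqrt{k/n}}{192(1-\gamma)} .$$

The Hellinger term in (1) comes from a more general fact. Let $\omega_t=(X_t,D_t)$ now have an arbitrary process law $P$, and let $P_t$ be the law of $\omega_{0:t}$.

**Definition 5.4.** A *plan* is a sequence of integer vectors $Z_t$, each a function of $(\omega_{0:t-1},X_t)$ defined on all histories. The vector $Z_t$ lies in a fixed box whose side lengths sum to $B_t$. A *lattice system* consists of:

- a nonempty set of admissible plans, closed under coordinatewise maxima, minima and pointwise limits;
- period costs $\ell_{t,\theta}(z,\omega_{0:t})=\ell_t(z,\omega_{0:t})+\theta\sum_jz_j$ that are submodular in $z$ and, for $\theta\in I$, $\kappa$-Lipschitz in $\|z\|_1$.

We require $B_t$ and $\max|\ell_t|$ to grow at most polynomially, and define $F^P_\theta$ and $R_P$ as before.

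Under Assumption 5.1, the model of Section 3 is a lattice system with $B_t=B$. Indeed, both ends of the feasible interval for $Z_{t+1}$ are nondecreasing in $Z_t$.

**Theorem 5.5.** *In a lattice system, any two process laws $P,Q$ and any family $f$ satisfy*
$$R_P(f)\le4R_Q(f)+8\kappa^2\sum_{t\ge0}\gamma^tB_t\,\mathrm{Hel}^2(P_t,Q_t).\tag{2}$$

Finally, a fast rate is available without any demand model.

**Theorem 5.6.** *Let Assumption 5.1 hold, let $P$ be any process law, and let $f^1,\dots,f^N$ be any families. From $m$ independent histories of length $T$, one can construct a family $\bar f$ with*
$$\mathbb E\,R_P(\bar f)\le\min_jR_P(f^j)+\frac{\kappa^2B}{1-\gamma}\left(\frac{\log N}{m}+\gamma^T\right).$$

With $n$ i.i.d. pairs, blocks of length $T=\lceil\log n/(1-\gamma)\rceil$ give an excess of $\widetilde O\big(\kappa^2B\log N/(n(1-\gamma)^2)\big)$. Theorems 5.5, 5.3 and 5.6 are proved in Appendices A, C and D respectively.

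## 6. Examples

### 6.1. Non-Markovian Features

Keep Assumption 5.1, and let $P$ belong to a finite class $\mathcal P$ of arbitrary process laws. Fit $\hat P$ by maximum likelihood on $m$ independent histories of length $T$, and let $\hat f$ be optimal for $\hat P$. Marginalization does not increase $\mathrm{Hel}^2$, which is always at most $2$. Hence (2) and the likelihood bound (10) in Appendix B give
$$\mathbb E\,R_P(\hat f)\le\frac{16\kappa^2B}{1-\gamma}\left(\frac{\log|\mathcal P|}{m}+\gamma^T\right).$$
Neither stationarity nor mixing is needed.

### 6.2. Immediate and Delayed Orders

Suppose a fast supplier delivers at once and a slow supplier delivers after $L$ periods. Each supplies at most $a_{\max}$ per period, at unit costs $c_1$ and $c_2$ paid on delivery. The pipeline starts empty, demand is fully backlogged, and net inventory has a convex Lipschitz cost $q$.

Let $U_t$ and $S_t$ be the cumulative fast and slow deliveries, and put $Z_t=(U_t,-S_t)$. The bounds on increments are preserved by maxima and minima. So is the requirement that $S_t$ be decided at time $t-L$. The period cost can be written as
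$$\ell_t(z)=q\Big(y_0+z_1-z_2-\sum_{s\le t}D_s\Big)+(1-\gamma)(c_1z_1-c_2z_2),$$
which is submodular because $q$ is convex. This is a lattice system with $B_t\le2a_{\max}(t+1)$. The price raises $c_1$ and lowers $c_2$ by $\theta/(1-\gamma)$, so a unit range of these costs corresponds to $|I|=1-\gamma$.

Suppose the pairs are i.i.d. with joint law in a finite class $\mathcal P$. For i.i.d. laws, $\mathrm{Hel}^2(P_t,Q_t)\le(t+1)\mathrm{Hel}^2(P_0,Q_0)$. By (2) and (10), exact planning in the maximum likelihood model gives
$$\mathbb E\,R_P(\hat f)\le\frac{64\,\kappa^2a_{\max}\log|\mathcal P|}{n(1-\gamma)^3}$$
for every lead time $L$. This is a statistical guarantee, and we make no claim about planning time.

### 6.3. Where the Fast Rate Fails

Let $D\in\{0,1\}$ have mean $\frac12\pm\frac1{8\sqrt n}$. The two laws of an $n$-sample are within total variation distance $\frac12$.

*Values.* In the model of Xu et al., take $c=0$, $Y_{t+1}=D_t$ and cost $q(y)=y$. The optimal value is $\mathbb ED/(1-\gamma)$. Under one of the two laws, any estimator errs by at least $1/(8(1-\gamma)\sqrt n)$ with probability at least $\frac14$. This contradicts their Theorem 5.2 for large $n$. Their proof loses a square root in passing to their display (10).

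*Nonmonotone transitions.* Take $B=4$, $a_{\max}=1$, $y_0=0$, $c=0$ and $\gamma=\frac12$. Let $q=(2d-1)\mathbf 1\{z=1\}$, let $g(1,d)=2$, and let $g(z,d)=4$ otherwise. For $\theta\ge0$ the undominated paths are $(0,4,4,\dots)$ and $(1,2,4,\dots)$, which have the same discounted sum. At every such price the learner must guess the sign of $2\mathbb ED-1$. Its regret, averaged over the two laws, is at least $1/(16\sqrt n)$. So the condition on $g$ cannot simply be dropped.

## 7. Conclusion

For monotone nonexpansive transitions and a correctly specified finite class, the price-averaged sample complexity of the dynamic feature-based newsvendor is $\widetilde\Theta(\log|\mathcal P|/((1-\gamma)^2\epsilon))$ for small $\epsilon$, and CVI attains it. The order structure of the inventory system does the work usually assigned to a margin condition. Fixed ordering costs, censored demand and the optimal horizon dependence for dual sourcing are not covered here.

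## A. Proof of Theorem 5.5

**Step 1: Defining reservation prices**

A *unit* is a tuple $e=(t,j,s,\omega_{0:t})$, where $s$ and $s+1$ lie in the range of coordinate $j$ at time $t$. A plan *holds* $e$ if $Z_{t,j}>s$ on that history. For each $t$ and each history there are $B_t$ units. Give $e$ the mass $\mathsf m_P(e)=\gamma^tP_t(\omega_{0:t})$. The total mass is finite.

Identify a plan with the set of units it holds, so that maxima and minima become unions and intersections. Then $F_\theta:=F^P_\theta$ is submodular. Up to a term independent of $f$, we have $F_\theta(f)=F_0(f)+\theta\,\mathsf m_P(f)$.

The admissible plans form a compact set in the product topology, and $F_\theta$ is continuous on it. For each real $\theta$, the minimizers therefore form a compact sublattice, which has a least element $u_\theta$. For $\vartheta>\theta$,
$$F_\vartheta(u_\vartheta)-F_\vartheta(u_\vartheta\cap u_\theta)\ge F_\vartheta(u_\vartheta\cup u_\theta)-F_\vartheta(u_\theta)\ge F_\theta(u_\vartheta\cup u_\theta)-F_\theta(u_\theta)\ge0 .$$
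So $u_\vartheta\cap u_\theta$ is optimal at $\vartheta$, and hence $u_\vartheta\subseteq u_\theta$. Define $\phi(e)=\sup\{\theta:e\in u_\theta\}\in[-\infty,\infty]$.

**Step 2: Bounding regret from below**

**Lemma A.1.** *Every admissible plan $f$ satisfies $\mathrm{Reg}^P_\theta(f)\ge\int_{f\triangle u_\theta}|\phi-\theta|\,d\mathsf m_P$.*

*Proof.* By submodularity,
$$\mathrm{Reg}^P_\theta(f)\ge\big[F_\theta(f\cup u_\theta)-F_\theta(u_\theta)\big]+\big[F_\theta(f\cap u_\theta)-F_\theta(u_\theta)\big].$$
Fix $\tau>0$. Put $\theta_i=\theta-i\tau$, $u_i=u_{\theta_i}$ and $r_i=F_{\theta_i}(f\cup u_i)-F_{\theta_i}(u_i)\ge0$.

Apply submodularity to $f\cup u_i$ and $u_{i+1}$. Their union is $f\cup u_{i+1}$, and at price $\theta_i$ their intersection costs at least as much as $u_i$. Hence
$$r_i\ge F_{\theta_i}(f\cup u_{i+1})-F_{\theta_i}(u_{i+1})=r_{i+1}+\tau\,\mathsf m_P(f\setminus u_{i+1}).$$
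A unit lies outside $u_i$ whenever $\theta_i>\phi(e)$. Summing over $i$ gives $r_0\ge\int_{f\setminus u_\theta}(\theta-\phi-\tau)\,d\mathsf m_P$. Letting $\tau\to0$ bounds the first bracket.

The same argument, with increasing prices and with unions and intersections exchanged, bounds the second bracket below by $\int_{u_\theta\setminus f}(\phi-\theta)\,d\mathsf m_P$. ∎

For two families, let $\delta_{f,\tilde f}(e)$ be the measure of $\{\theta\in I:e\in f_\theta\triangle\tilde f_\theta\}$. This quantity obeys the triangle inequality. Every measurable $S\subset\mathbb R$ satisfies $\int_S|\theta-\phi|\,d\theta\ge|S|^2/4$. Writing $\|\cdot\|_P$ for the norm of $L^2(\mathsf m_P)$, Lemma A.1 and Tonelli's theorem give
$$\|\delta_{f,u}\|_P^2\le4R_P(f).\tag{3}$$

**Step 3: Changing the law**

Let $\tilde u$ be the least optimal family under $Q$, and write $\delta=\delta_{f,u}$. Applying (3) under $Q$ gives
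$$\|\delta\|_Q^2\le2\|\delta_{f,\tilde u}\|_Q^2+2\|\delta_{u,\tilde u}\|_Q^2\le8R_Q(f)+8R_Q(u).\tag{4}$$

Consider the period-$t$ cost of $f_\theta$ minus that of $u_\theta$, integrated over $I$. On each history, its absolute value is at most $\kappa\sum_e\delta(e)$, where the sum runs over that history's $B_t$ units. Its discounted expected sum is $R_P(f)$ under $P$ and $R_Q(f)-R_Q(u)$ under $Q$. Therefore
$$R_P(f)-R_Q(f)+R_Q(u)\le\kappa\sum_e|\mathsf m_P(e)-\mathsf m_Q(e)|\,\delta(e).$$
For $a,b\ge0$ we have $\kappa|a-b|\delta\le4\kappa^2(\sqrt a-\sqrt b)^2+\frac18(a+b)\delta^2$. By (3) and (4), the right side above is at most
$$4\kappa^2\sum_t\gamma^tB_t\,\mathrm{Hel}^2(P_t,Q_t)+\tfrac12R_P(f)+R_Q(f)+R_Q(u).$$
Rearranging gives (2). ∎

## B. Proof of Theorem 5.2

The empirical feature law can be far from $\mu$ in Hellinger distance, so Theorem 5.5 alone is not enough. Condition on $\hat p$, let $Q$ be i.i.d. with law $\mu\otimes\hat p$, and put $H=1/(1-\gamma)$ and $\iota=\log(Bn^3)\ge1$. Steps 1–4 prove
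$$\mathbb E\,R_Q(\hat f)\le\kappa^2BH^2\big(2B\gamma^K+58\iota/n\big).\tag{5}$$

On any path, the discounted costs of two families, integrated over $I$, differ by at most $J_0:=2\kappa^2BH$. So (5) is trivial unless $n\ge24H\iota$, which we now assume. Set
$$T=\lceil H\iota\rceil,\quad M=2\kappa H,\quad\eta=\frac{\iota}{\kappa n},\quad\zeta=\frac{8\kappa H\iota}{n},\quad\beta=\zeta+4\eta\kappa^2H=\frac{12\kappa H\iota}{n}.$$
Then $T\le2H\iota\le n/12$, $\gamma^T\le1/n$, $\eta M\le\frac12$ and $2\beta\le\kappa$. Let $\Psi_\pm(r)=r\pm\eta r^2$, applied to vectors coordinatewise.

**Step 1: Writing the Bellman update in increments**

Since $g'\in\{0,1\}$, we have $G_V'=\mathcal G_\theta V'$, where
$$(\mathcal G_\theta v)(s,x)=\mathbb E_{D\sim\hat p(\cdot|x)}\big[\ell'_\theta(s,D)+\gamma\,g'(s,D)\,v(g(s,D))\big].$$
The last product is read as zero when $g'=0$.

For $G:\mathcal Y\to\mathbb R$, the increments of $y\mapsto\min_{\Gamma(y)}G$ depend only on $\xi=G'$. Call them $\mathcal M\xi$.

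**Lemma B.1.** *The map $\mathcal M$ is monotone, and $\|\mathcal M\xi\|_\infty\le\|\xi\|_\infty$. If $\|\xi\|_\infty\le M$, then $\mathcal M\Psi_-(\xi)\le\Psi_-(\mathcal M\xi)$ and $\mathcal M\Psi_+(\xi)\ge\Psi_+(\mathcal M\xi)$.*

*Proof.* Fix $y<B$. Let $\bar y=\max\Gamma(y)$, and let $m$ be the minimum of $G$ on $\{y+1,\dots,\bar y\}$. Put $m_1=G(y+1)-m$ and $m_2=G(\bar y)-m$. Both are nonnegative. As functions of $\xi$, $m_1$ is nonincreasing and $m_2$ is nondecreasing.

Comparing the minima over $\Gamma(y)$ and $\Gamma(y+1)$ with $m$ gives
$$(\mathcal M\xi)(y)=r_1-r_2,\qquad r_1=(\xi(y)-m_1)^+,\qquad r_2=(-\xi(\bar y)-m_2)^+,$$
with $r_2=0$ if $\bar y=B$. The first two claims follow.

Now replace $\xi$ by $\Psi_-(\xi)\le\xi$. Then $m_1$ does not decrease and $m_2$ does not increase. Since $r_1\le|\xi(y)|$ and $\eta r_1\le1$, the new $r_1$ is at most $r_1-\eta r_1^2$. Similarly, the new $r_2$ is at least $r_2+\eta r_2^2$. The inequality $(r_1-r_2)^2\le r_1^2+r_2^2$ now gives the claim for $\Psi_-$.

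For $\Psi_+$, the new $r_1$ is at least $r_1+\eta r_1^2$ and the new $r_2$ is at most $r_2-\eta r_2^2$. The claim follows in the same way. ∎

**Step 2: Pooling past and future features**

Let $\omega=(X_t,D_t)_{t\ge0}\sim Q$ be independent of the training features. The *pool* is the multiset $\{x_1,\dots,x_n,X_0,\dots,X_{T-1}\}$. Condition on it, and let $\nu$ be its empirical law.

By exchangeability, $X_0,\dots,X_{T-1}$ are drawn from the pool without replacement. Let $\lambda_t$ be the empirical law of what remains after $t$ draws. Thus $\lambda_t$ is the conditional law of $X_t$ for $t<T$, and $\lambda_T$ is the feature law used by Algorithm 1.

Our reference problem is the i.i.d. model $\nu\otimes\hat p$. For real $\theta$, let $v_\theta$ be the increments of its optimal value function. Put $\xi_\theta=\mathcal G_\theta v_\theta$ and $w_\theta(\cdot,x)=\mathcal M\xi_\theta(\cdot,x)$, so that $v_\theta(s)=\mathbb E_\nu w_\theta(s,X)$. Induction along value iteration, using Lemma B.1, gives two facts:

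- $\xi_{\theta+b}\ge\xi_\theta+b$ for every $b\ge0$.
- $|v_\theta|$, $|\xi_\theta|$ and $|w_\theta|$ are at most $M$ when $\theta$ is within $\kappa$ of $I$.

Let $\Theta$ be the set of multiples of $\beta$ within $\kappa$ of $I$, so that $|\Theta|\le4\kappa/\beta+1\le n$. Call a feature law $\lambda$ *good* if, for all $s$ and all $\vartheta\in\Theta$,
$$\mathbb E_\lambda\Psi_-(w_\vartheta(s,X))\le\Psi_-(v_\vartheta(s))+\zeta,\qquad\mathbb E_\lambda\Psi_+(w_\vartheta(s,X))\ge\Psi_+(v_\vartheta(s))-\zeta.\tag{6}$$
The law $\nu=\lambda_0$ is good by Jensen's inequality. Let $\mathcal E$ be the event that $\lambda_1,\dots,\lambda_T$ are all good. We claim that $\Pr(\mathcal E^c)\le1/n$.

Fix $s$, $\vartheta$ and $t\le T$. Let $\chi(x)=\Psi_-(w_\vartheta(s,x))$ and $\sigma^2=\mathrm{Var}_\nu\,w_\vartheta(s,X)$. Then $\mathbb E_\nu\chi=\Psi_-(v_\vartheta(s))-\eta\sigma^2$. On $[-M,M]$ the map $\Psi_-$ is nondecreasing and $2$-Lipschitz. So $\chi$ has variance at most $4\sigma^2$ and range of length at most $2M$. Moreover,
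$$\mathbb E_{\lambda_t}\chi-\mathbb E_\nu\chi=\frac1{n+T-t}\sum_{j<t}\big(\mathbb E_\nu\chi-\chi(X_j)\big).$$

A convex function of a sum has no larger expectation under sampling without replacement than with replacement (Hoeffding 1963, Theorem 4). Bernstein's inequality therefore applies. With probability at least $1-e^{-\iota}$,
$$\mathbb E_{\lambda_t}\chi-\Psi_-(v_\vartheta(s))\le\frac{\sigma\sqrt{8T\iota}+2M\iota}{n}-\eta\sigma^2\le\frac{2T\iota}{\eta n^2}+\frac{2M\iota}{n}\le\zeta .$$
The case of $\Psi_+$ is symmetric. A union bound gives $\Pr(\mathcal E^c)\le2TB|\Theta|e^{-\iota}\le1/n$.

**Step 3: Converting sampling error into a price shift**

Call a process *good* if the law of the next feature is good after every feature history, and demands are drawn independently from $\hat p(\cdot|X_t)$ given the features. Its optimal value function depends on the feature history and on $y$. It is the fixed point of a $\gamma$-contraction on bounded functions.

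Fix $\theta\in I$ and choose $\vartheta\in\Theta\cap[\theta+\beta,\theta+2\beta]$. Consider the nonempty closed set of bounded functions $V$ that satisfy $V'\le\Psi_-(v_\vartheta)+\zeta$ after every history. We show that the Bellman operator at price $\theta$ preserves this set.

Write $\xi_\vartheta=(1-\gamma)H\,\mathbb E\ell'_\vartheta+\gamma\,\mathbb E[g'v_\vartheta(g)]$. Convexity of the square gives
$$\xi_\vartheta^2\le4\kappa^2H+\gamma\,\mathbb E\big[g'\,v_\vartheta(g)^2\big].$$
Hence every $V$ in the set satisfies
$$\mathcal G_\theta V'\le\xi_\vartheta-\beta+\zeta-\eta\gamma\,\mathbb E\big[g'\,v_\vartheta(g)^2\big]\le\Psi_-(\xi_\vartheta).\tag{7}$$
Lemma B.1 yields $\mathcal M\mathcal G_\theta V'\le\Psi_-(w_\vartheta)$. Averaging over the next feature and using (6) returns us to the set.

The fixed point therefore lies in the set, and (7) holds for it. The same argument with $\Psi_+$ and $\vartheta\in\Theta\cap[\theta-2\beta,\theta-\beta]$ gives a lower bound. Thus the optimal value function $V$ of any good process satisfies, after every history and for every $x\in\mathcal X$,
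$$\xi_{\theta-2\beta}(\cdot,x)\le G'_V(\cdot,x)\le\xi_{\theta+2\beta}(\cdot,x).\tag{8}$$

On $\mathcal E$, the i.i.d. process with feature law $\lambda_T$ is good. So (8) applies to the limit $\hat V$ of Algorithm 1. We have $|\hat V'|\le\kappa H$, and the Bellman operator contracts spans by $\gamma$. Hence $|(V^K-\hat V)'|\le\gamma^K\kappa BH$. It follows that (8) holds for $V^K$ with $2\beta$ replaced by
$$\rho:=2\beta+\gamma^K\kappa BH .$$

Next we pass from increments to decisions. Suppose $G_1'\le G_2'$ and $y_1\ge y_2$, and let $z_i$ be the smallest minimizer of $G_i$ on $\Gamma(y_i)$. Then $z_1\ge z_2$. Otherwise both points would be feasible in both problems, and $G_2(z_2)<G_2(z_1)$ would imply $G_1(z_2)<G_1(z_1)$.

Let $Z^\theta_t$ be the order-up-to level of the optimal reference policy at price $\theta$, using smallest minimizers. By induction on $t$, along every path, it is nonincreasing in $\theta$. The same induction shows that the level at price $\theta$ lies between $Z_t^{\theta+\rho}$ and $Z_t^{\theta-\rho}$ for the smallest-minimizer optimal policy of any good process. On $\mathcal E$ this also holds for $\hat f_\theta$. Finally, since $0\le Z^\theta_t\le B$,
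$$\int_I\big(Z_t^{\theta-\rho}-Z_t^{\theta+\rho}\big)\,d\theta\le2\rho B.\tag{9}$$

**Step 4: Comparing with a seller who knows the pool**

Define a good process $\tilde Q$ as follows. At time $t$, draw the feature from $\lambda_t$ if $t<T$, the history is possible from the pool, and $\lambda_t$ is good. Otherwise draw it from $\nu$.

Let $\tilde f$ be the smallest-minimizer optimal family for $\tilde Q$, and let $u$ be an optimal family for $Q$. Construct $\tilde\omega\sim\tilde Q$ by copying $\omega$ until time $T$ or until some $\lambda_t$ is not good. On $\mathcal E$ the two paths agree for $T$ periods.

Let $J(f,\omega)$ be the discounted cost of $f$ along $\omega$, integrated over $I$. We have three bounds:

- By (9), $J(\hat f,\omega)-J(\tilde f,\omega)\le2\rho\kappa BH$ on $\mathcal E$. It is at most $J_0$ always.
- Replacing $\omega$ by $\tilde\omega$ changes $J(\tilde f,\cdot)-J(u,\cdot)$ by at most $2\gamma^TJ_0$ on $\mathcal E$, and by at most $2J_0$ always.
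- Given the pool, $J(\tilde f,\tilde\omega)-J(u,\tilde\omega)$ has nonpositive mean, because $\tilde f$ is optimal for $\tilde Q$.

Now average over the pool. Unconditionally, $\omega$ has law $Q$ and is independent of $\hat f$. Therefore
$$\mathbb E\,R_Q(\hat f)=\mathbb E\big[J(\hat f,\omega)-J(u,\omega)\big]\le2\rho\kappa BH+5J_0/n,$$
which implies (5).

**Step 5: Obtaining the rate**

Apply Theorem 5.5 with $\mathrm{Hel}^2(P_t,Q_t)\le(t+1)\mathrm{Hel}^2(P_0,Q_0)$ and $\sum_t(t+1)\gamma^t=H^2$. Together with (5) and $\iota\le3\log(Bn)$, this gives (1).

The likelihood bound is standard (compare Agarwal et al. 2020, Theorem 21), and we include its short proof. Let $\hat\pi$ maximize the likelihood of $n$ samples $o_i\sim\pi^*$ over a finite class $\Pi\ni\pi^*$. The statistic $\prod_i\sqrt{\pi(o_i)/\pi^*(o_i)}$ has mean at most $e^{-n\mathrm{Hel}^2(\pi^*,\pi)/2}$, and it is at least $1$ at $\pi=\hat\pi$. Summing over $\Pi$ gives $\mathbb E\,e^{n\mathrm{Hel}^2(\pi^*,\hat\pi)/2}\le|\Pi|$. By Jensen's inequality,
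$$\mathbb E\,\mathrm{Hel}^2(\pi^*,\hat\pi)\le2\log|\Pi|/n.\tag{10}$$
Take $\Pi=\{\mu\otimes p:p\in\mathcal P\}$, noting that $\mu$ does not affect the maximizer. ∎

## C. Proof of Theorem 5.3

**Step 1: Constructing the instances**

Let $\mathcal X=\{0,\dots,k\}$, with $\mu(0)=\gamma$ and $\mu(j)=(1-\gamma)/k$ for $j\ge1$. Given feature $x$, demand is $0$ with probability $\alpha_x$ and $B$ otherwise. For $\sigma\in\{0,1\}^k$ set
$$\alpha_0=1,\qquad\alpha_j=\bar\alpha(1-\sigma_j\Delta),\qquad\bar\alpha=\frac{1-\gamma^2}{2-\gamma^2},\qquad\Delta=\frac{\sqrt{k/n}}{4(1-\gamma)}\le\frac14 .$$
Note that $\bar\alpha\le\min\{\frac12,2(1-\gamma)\}$.

The Bellman equation has an affine solution. Its slope $v_\theta$ and the slopes $\xi_\theta(x)$ of $G_V(\cdot,x)$ are the unique solution of
$$\xi_\theta(x)=\theta-1+\alpha_x(2+\gamma v_\theta),\qquad v_\theta=\sum_x\mu(x)\,\xi_\theta(x)^+ .$$
At $\theta=0$ we get $v_0=\gamma/(1-\gamma^2)$, $\xi_0(0)>0$ and $\xi_0(j)=-\sigma_j\Delta$. For $\theta\ge0$, contraction gives $0\le v_\theta-v_0\le\theta/(1-\gamma)$. Hence
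$$\theta\le\xi_\theta(j)+\sigma_j\Delta\le3\theta .$$

Let $\tau$ be the first time that $X_t\ne0$. For $0<\theta<\Delta/3$, every optimal policy holds nothing before $\tau$ and chooses $Z_\tau=B\sigma_{X_\tau}$. The reservation prices at time $\tau$ are thus at most $0$ if $\sigma_{X_\tau}=0$, and at least $\Delta/3$ otherwise. By Lemma A.1, for these prices every policy satisfies
$$\mathrm{Reg}^P_\theta\ge\min\{\theta,\Delta/3-\theta\}\;\mathbb E\big[\gamma^\tau|Z_\tau-B\sigma_{X_\tau}|\big].$$
For a randomized policy, condition on its random seed.

**Step 2: Testing one coordinate at a time**

Since $\mathrm{Hel}^2\le\chi^2$, flipping $\sigma_j$ changes the law of the $n$ pairs by a squared Hellinger distance of at most
$$n\cdot\frac{1-\gamma}{k}\cdot\frac{\bar\alpha\Delta^2}{1-\bar\alpha}\le\frac{4n(1-\gamma)^2\Delta^2}{k}=\frac14 .$$
The total variation distance is then at most $\frac12$. The history up to the choice of $Z_\tau$ carries no information about $\sigma$. So for uniform $\sigma$, the mean of $|Z_\tau-B\sigma_{X_\tau}|$ given $(\tau,X_\tau)$ is at least $B/4$.

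Also $\mathbb E\gamma^\tau=1/(1+\gamma)\ge\frac12$. The expected regret at $\theta$, averaged over $\sigma$, is therefore at least $\frac B8\min\{\theta,\Delta/3-\theta\}$. Integrating over $(0,\Delta/3)$ gives $B\Delta^2/288$. Taking $\theta^\circ=\Delta/6$ gives $B\Delta/48$. These are the two claimed bounds. ∎

## D. Proof of Theorem 5.6

**Step 1: Averaging policies through their prices**

Write $I=[\theta_0,\theta_1]$, and use the units $e=(t,s,\omega_{0:t})$ of Appendix A. The *profile* of a family is the function $\psi(e)=|\{\theta\in I:e\in f_\theta\}|$. For a convex combination $\psi$ of profiles, define
$$f[\psi]_\theta=\{e:\psi(e)>\theta-\theta_0\},\qquad\theta_0\le\theta<\theta_1 .$$

These plans are admissible. Because $g$ is nondecreasing, admissibility (including nonanticipativity) is a list of constraints of three kinds: $e$ is held; $e$ is not held; holding $e$ implies holding $\tilde e$. For profiles these give $\psi(e)=|I|$, $\psi(e)=0$ and $\psi(e)\le\psi(\tilde e)$. Each relation is preserved by convex combinations, and each implies the original constraint for $f[\psi]_\theta$.

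Since $\ell'_\theta=\ell'_{\theta_0}+\theta-\theta_0$ is increasing in $\theta$, a family with profile $\psi$ satisfies
$$J(f,\omega)\ge C(\omega)+\frac12\sum_{t\ge0}\gamma^t\sum_{s<B}\big(\ell'_{\theta_0}(s,D_t)+\psi(t,s,\omega_{0:t})\big)^2,\tag{11}$$
where $C(\omega)$ does not depend on $f$. Equality holds for $f[\psi]$. Each squared term is at most $\kappa^2$.

**Step 2: Applying exponential weights**

Let $\mathcal L(\psi,\omega)$ be the last term of (11), restricted to $t<T$. It is half the squared norm of an affine function of $\psi$, and this squared norm is at most $\Lambda:=\kappa^2B/(1-\gamma)$. Hence $e^{-\mathcal L/\Lambda}$ is concave in $\psi$.

We now use the standard argument for exp-concave losses (Cesa-Bianchi & Lugosi 2006, Section 3.3). Let $\psi^j$ be the profile of $f^j$, and let $\omega^1,\dots,\omega^m$ be the histories. Let $\psi_i$ be the average of the $\psi^j$ with weights $\exp\big(-\sum_{l<i}\mathcal L(\psi^j,\omega^l)/\Lambda\big)$, and let $W_i$ be the total weight. Concavity gives $e^{-\mathcal L(\psi_i,\omega^i)/\Lambda}\ge W_{i+1}/W_i$. Multiplying over $i$ yields, for every $j$,
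$$\sum_{i\le m}\mathcal L(\psi_i,\omega^i)\le\sum_{i\le m}\mathcal L(\psi^j,\omega^i)+\Lambda\log N .$$

Each $\psi_i$ is independent of $\omega^i$, and $\mathcal L$ is convex in $\psi$. So on a fresh history, $\bar\psi=\frac1m\sum_i\psi_i$ has expected loss at most that of $\psi^j$ plus $\Lambda\log N/m$. The omitted periods contribute between $0$ and $\Lambda\gamma^T$. Taking $\bar f=f[\bar\psi]$ and using (11) completes the proof. ∎
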